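\documentclass[a4paper,UKenglish]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Type}{\mathrm{Type}}
\newcommand{\Ctxt}{\ \mathrm{Ctxt}}
\newcommand{\FV}{\mathrm{FV}}
\newcommand{\act}{\mathrm{act}}
\newcommand{\req}{\mathrm{req}}
\newcommand{\decl}{\mathrm{decl}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\occ}{\mathrm{occ}}
\newcommand{\last}{\mathrm{last}}
\newcommand{\code}[1]{\langle #1\rangle}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\TC}{\mathrm{TC}^0}
\newcommand{\N}{\mathbb{N}}

\title{Linear type checking for objective type theories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

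\begin{abstract}
Objective type theory is a fully annotated version of Martin-L\"of type theory without definitional equality, for which Van den Berg and Den Besten proved that type checking takes at most quadratic time. We show that deterministic linear time on a word RAM suffices, for their theory and for every fixed finite extension of it by non-circular, well-formed, fully annotated rules. We also show that for these theories type checking lies in uniform $\TC$. As soon as there is a base type, the time bound is optimal and the problem is $\TC$-complete under constant-depth reductions.
\end{abstract}

\section{Introduction}

A proof is meant to be read. Someone who has reached its last line ought to know whether it is correct, and finding this out should not take much longer than going through the text. In type theory, where one proves a proposition $\sigma$ by writing down a term $a$ with
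\[ \Gamma \vdash a \in \sigma, \]
this expectation becomes a precise question: how does the cost of deciding such a judgement compare with the cost of reading it?

For the usual systems the comparison is hopeless. A type checker has to decide definitional equality, and by a theorem of Statman \cite{statman} this cannot be done in elementary time even for simple types. Geuvers and Wiedijk \cite{gw} responded by recording conversions in the proof term. Van den Berg and Den Besten \cite{bb} achieved the same effect by turning each computation rule into a term of an identity type, so that no definitional equality is left. They called the result \emph{objective type theory} (such systems are now also studied as \emph{axiomatic} type theories \cite{spadetto}), and they proved the following.

\begin{theorem}[{\cite[Theorem 7]{bb}}]\label{old}
In objective type theory with $\Pi$-types and identity types, derivability of $\Gamma \vdash a \in \sigma$ is decidable in quadratic time.
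\end{theorem}

We know of no later improvement of this bound. One may wonder where the time goes when there is nothing left to compute. It goes into comparing types. Take a base type $\iota$, put $A_0 :\equiv \iota$ and $A_{i+1} :\equiv (x_i =_{A_i} x_i)$, and consider the context
\[ x_0 \in A_0,\ \ldots,\ x_{m-1} \in A_{m-1},\ y_1 \in A_m,\ \ldots,\ y_m \in A_m . \]
Its size is $n = \Theta(m^2)$. In each of the $m$ copies of $A_m$, the declared type of every $x_i$ has to be compared with an annotation $A_i$. A checker that reads the types it compares, as the one in \cite{bb} does, takes $\Omega(n^{3/2})$ steps. Substitution adds a second difficulty: the type of $\mathbf{app}(A,[x]B,f,a)$ is $B[a/x]$, which is not displayed in the term and can be much longer than it.

Our first main result, Theorem~\ref{main}, is that all the comparisons together can nevertheless be made in linear time. It strengthens Theorem~\ref{old} in two respects. First, the bound is linear, in the worst case and without hashing or randomisation. We work on a random access machine with words of logarithmic length, one for each symbol or variable; the analysis in \cite{bb} likewise locates a variable in the context at unit cost. Secondly, the result is not tied to particular type formers. Van den Berg and Den Besten remark that their argument extends to sums and natural numbers, but leave a general statement unformulated \cite[Remark 8]{bb}. We treat any fixed finite list of rules in which terms are fully annotated, each rule is well formed, and each rule refers only to earlier symbols (Definition~\ref{theory}).

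Our second main result, Theorem~\ref{tc}, is that for the same theories type checking can be done by uniform threshold circuits of constant depth, and hence in logarithmic space. If the theory has a base type, both results are sharp.

The idea behind the linear bound is to name the variables of the input once and for all, in such a way that every type the checker needs is assembled from literal pieces of a single string. Two pieces can then be compared in constant time. De Bruijn indices do not have this property, because moving an expression under a binder changes its free variables, and De Bruijn levels change its bound ones. Instead we adapt the \emph{heights} which Sato and Pollack \cite{sp} introduced to give $\lambda$-terms canonical bound names (see also \cite{psr}). In their work free and bound variables belong to separate syntactic classes. We cannot afford this, since a variable that is free in one comparison is bound in another. We show that, with suitable weights, heights can name both kinds without confusion in all the comparisons a type checker makes, and that they can be computed in linear time.

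There is earlier work on fast tests for $\alpha$-equivalence. Maziarz et al.\ \cite{maziarz} and Blaauwbroek, Ol\v{s}\'ak and Geuvers \cite{bog} hash all subterms of a term in time $\OO(n\log^2 n)$ and $\OO(n \log n)$, respectively, but this concerns subterms and not their substitution instances. Condoluci, Accattoli and Sacerdoti Coen \cite{cas} compare terms with sharing in time linear in the size of their graph. To present $B[a/x]$ as such a graph one copies the part of $B$ lying above the occurrences of $x$, and with nested annotations the same node may be copied many times. Our algorithm pays only for the occurrences themselves.

The paper is organised as follows. Section 2 defines objective type theories and reduces type checking to a family of local equations. Section 3 turns these into equations between words, and Section 4 shows how to test such equations without writing the words out. The linear time algorithm is assembled in Section 5, and Section 6 contains the result on circuits and the lower bounds. Section 7 lists some open questions.

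\section{Objective type theories}

In this section we fix the class of theories to which our results apply. The format is essentially that of the standard finitary type theories of Haselwarter and Bauer \cite{hb}, with the equality judgements left out.

\subsection{Basic judgements and rules}

Every \emph{symbol} $c$ has an arity $(b_1,\ldots,b_k)$, meaning that it takes $k$ arguments and binds $b_i$ variables in the $i$th. An \emph{expression} is a variable or has the form
\begin{equation}\label{shape}
 e \equiv c([\vec x_1]e_1,\ldots,[\vec x_k]e_k), \qquad \vec x_i = x_{i1},\ldots,x_{ib_i}.
\end{equation}
We write $\equiv$ for equality up to renaming of bound variables and $\FV(e)$ for the set of free variables. Whenever we display an expression as in \eqref{shape}, the $x_{ij}$ are distinct and not free in $e$. Substitution is simultaneous and avoids capture.

It is convenient to regard $\Type$ as a symbol without arguments. There are then two forms of judgement, $\vdash \Gamma \Ctxt$ and $\Gamma \vdash e \in \sigma$, and the basic rules are
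\[
\frac{}{\vdash [] \Ctxt}
\qquad
\frac{\vdash \Gamma \Ctxt \quad \Gamma \vdash \sigma \in \Type \quad x \text{ fresh}}{\vdash \Gamma, x \in \sigma \Ctxt}
\qquad
\frac{\vdash \Gamma, x\in\sigma, \Delta \Ctxt}{\Gamma, x \in \sigma, \Delta \vdash x \in \sigma}.
\]
The symbol $\Type$ has no rule, so it is not itself a type.

\subsection{The syntax of rules}

The \emph{templates} for a symbol $c$ of arity $(b_1,\ldots,b_k)$ are generated by
\[ \tau ::= y \ \mid\ M_i(\tau_1,\ldots,\tau_{b_i}) \ \mid\ d([\vec y_1]\tau_1,\ldots,[\vec y_l]\tau_l), \]
where $y$ is a variable, $d$ is a symbol used according to its arity, and $M_i$ stands for the $i$th argument of $c$. For $e$ as in \eqref{shape}, the \emph{instance} $\tau^e$ is defined by
\[ y^e :\equiv y, \qquad M_i(\vec\tau)^e :\equiv e_i[\vec\tau^{\,e}/\vec x_i], \qquad d([\vec y_1]\tau_1,\ldots)^e :\equiv d([\vec y_1]\tau_1^e,\ldots), \]
the variables bound inside the template being chosen fresh. For example, if $e$ is $\mathbf{app}(A,[x]B,f,a)$, then $M_2(M_4)^e \equiv B[a/x]$.

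\begin{definition}\label{theory}
An \emph{objective type theory} consists of a finite list of symbols beginning with $\Type$ and, for each other symbol $c$, templates $D_{ij}$, $E_i$ and $S$ (for $1 \le i \le k$ and $1 \le j \le b_i$). Its rules are the basic ones together with, for each such $c$ and each $e$ as in \eqref{shape},
\[
\frac{\vdash \Gamma \Ctxt \qquad \Gamma_1 \vdash e_1 \in E_1^e \quad \cdots \quad \Gamma_k \vdash e_k \in E_k^e}{\Gamma \vdash e \in S^e},
\]
where $\Gamma_i$ is $\Gamma, x_{i1} \in D_{i1}^e, \ldots, x_{ib_i} \in D_{ib_i}^e$. We require the following.
\begin{enumerate}
\item[(a)] The rules are \emph{non-circular} and well scoped: these templates use only symbols preceding $c$; the free variables of $D_{ij}$ are among $x_{i1},\ldots,x_{i,j-1}$, those of $E_i$ are among $\vec x_i$, and $S$ has none.
\item[(b)] The rules are \emph{well formed}: if $\vdash \Gamma \Ctxt$ and the premises for $e_1,\ldots,e_{i-1}$ are derivable, then so is $\vdash \Gamma_i \Ctxt$; and if all premises are derivable and $S$ is not $\Type$, then $\Gamma \vdash S^e \in \Type$ is derivable.
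\item[(c)] The rules for $\Pi$-types and identity types in the appendix are included.
\end{enumerate}
By the \emph{templates of $c$} we mean the $D_{ij}$, the $E_i$, $S$, and the template $\Type$.
\end{definition}

Terms are fully annotated, in the sense that the subject of every typing premise is an argument of the conclusion. Templates may contain binders, and the $M_i$ may be nested to any depth. The appendix shows how $\Sigma$-types and natural numbers fit the format. From now on we fix an objective type theory, and all constants may depend on it.

\begin{remark}
A \emph{base type} is a symbol without arguments for which $S$ is $\Type$, such as $\N$. The rules for $\Pi$-types and identity types on their own do not produce any type, since each of them needs a type or term to start from. The question of complexity is therefore only interesting for extensions, which is one reason to prove a general statement.
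\end{remark}

\subsection{Some properties of objective type theories}

Weakening and substitution are admissible, by the usual induction on derivations (compare \cite[Lemma 4]{bb}). This uses only that forming instances commutes with substitution, and not condition (b). For the rules in the appendix, (b) follows directly from weakening, substitution and the earlier rules.

\begin{lemma}\label{presup}
If $\Gamma \vdash e \in \sigma$, then $\vdash \Gamma \Ctxt$, and either $\sigma \equiv \Type$ or $\Gamma \vdash \sigma \in \Type$.
\end{lemma}
\begin{proof}
Look at the last rule. It has $\vdash \Gamma \Ctxt$ as a premise. If it is the rule for a symbol, use (b). If it is the variable rule, then $\sigma$ is a type over an initial part of $\Gamma$, and we weaken.
\end{proof}

The last rule in a derivation of $\Gamma \vdash e \in \sigma$ is determined by $e$, so its premises are derivable whenever the judgement is. We refer to this as \emph{inversion}.

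\begin{remark}
The rules in \cite{bb} omit some of our premises, but derive the same judgements, because the omitted premises follow from the others by Lemma~\ref{presup} and inversion. Any premise gives $\vdash\Gamma\Ctxt$. From a term $a \in A$ we recover $A \in \Type$. From $\Gamma, x \in A \vdash t \in B$, or from $f \in \Pi(A,[x]B)$, we recover the premises for $A$ and $B$. From $p \in a =_A b$ we recover those for $A$, $a$ and $b$.
\end{remark}

\begin{lemma}\label{closed}
Let $\Gamma = [x_1 \in \sigma_1,\ldots,x_m \in \sigma_m]$. Put $C :\equiv a$ if $\sigma \equiv \Type$, put $C :\equiv (a =_\sigma a)$ otherwise, and let
\[ T :\equiv \Pi(\sigma_1,[x_1] \cdots \Pi(\sigma_m,[x_m]C)\cdots). \]
Then $\Gamma \vdash a \in \sigma$ if and only if $\vdash T \in \Type$. If this holds, then $T$ is closed and does not contain the symbol $\Type$.
\end{lemma}
\begin{proof}
From left to right, use Lemma~\ref{presup} and the two formation rules. From right to left, use inversion. Repeated inversion also shows that every subexpression of $T$ is typable in a context consisting of the variables bound above it, which gives the last claim.
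\end{proof}

So let $T$ be a closed expression not containing $\Type$, written with all its bound variables distinct. We view $T$ as a tree, and use the same letter for a node and for the subexpression rooted there. If $z$ is the variable $x_{ij}$ of a node $v$, we call $p(z) := v$ its \emph{binder} and $\decl(z) :\equiv D_{ij}^v$ its \emph{declared type}; it is \emph{in scope} at the nodes of the $i$th argument of $v$. Each node $u$ has an \emph{actual} and a \emph{required} type:
\[
\act(u) :\equiv \begin{cases} \decl(z) & \text{if $u$ is an occurrence of $z$,} \\ S^u & \text{otherwise;} \end{cases}
\qquad
\req(u) :\equiv \begin{cases} E_i^v & \text{if $u$ is the $i$th child of $v$,} \\ \Type & \text{if $u$ is the root.} \end{cases}
\]

\begin{lemma}\label{local}
We have $\vdash T \in \Type$ if and only if $\act(u) \equiv \req(u)$ for every node $u$.
\end{lemma}
\begin{proof}
Let $\Gamma_u$ list the declarations $z \in \decl(z)$ of the variables in scope at $u$, outermost first. If $\Gamma_u \vdash u \in \req(u)$ is derivable, then inspecting the last rule gives $\act(u) \equiv \req(u)$, as well as $\Gamma_{u'} \vdash u' \in \req(u')$ for all children $u'$ of $u$. Starting at the root, this proves one direction.

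Conversely, assume all the equations. We show by induction on $u$ that $\vdash \Gamma_u \Ctxt$ implies $\Gamma_u \vdash u \in \act(u)$. For a variable this is the variable rule. Otherwise take the children $u_1,\ldots,u_k$ in order. Once the premises for $u_1,\ldots,u_{i-1}$ are derived, condition (b) gives $\vdash \Gamma_{u_i} \Ctxt$. The induction hypothesis and $\act(u_i) \equiv \req(u_i)$ then give the premise for $u_i$. So the rule for $u$ applies. At the root we obtain $\vdash T \in \Type$.
\end{proof}

\section{Heights give canonical names}

We now replace the equations of Lemma~\ref{local}, which hold up to renaming, by literal equations between words.

\subsection{Heights}

Give each symbol a \emph{weight} by recursion along the list of symbols:
\[ w_{\Type} = 1, \qquad w_c = 1 + \max\{\|\tau\| : \tau \text{ is a template of } c\}. \]
Here $\|\tau\|$ is the sum of the weights of all occurrences of symbols in $\tau$; variables and the $M_i$ contribute nothing. The recursion is legitimate by condition (a).

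\begin{definition}\label{height}
We define the \emph{height} $h(e)$ of an expression, and numbers $g_z(e)$ for all variables $z$, by simultaneous recursion. If $z \notin \FV(e)$, then $g_z(e) = -\infty$. For a variable, $h(z) = g_z(z) = 0$. For $e$ as in \eqref{shape} and $z \in \FV(e)$,
\[ \mu(e) = \max\bigl(0, \max_{i,j} g_{x_{ij}}(e_i)\bigr), \qquad h(e) = w_c + \mu(e), \qquad g_z(e) = \max\bigl(h(e), \max_i g_z(e_i)\bigr). \]
The maximum of the empty set is $-\infty$.
\end{definition}

Thus $g_z(e)$ is the greatest height of a node on a path from the root of $e$ to a free occurrence of $z$, and a binder is higher than every node on the way down to its variables. It need not be higher than its other descendants, and this is what makes heights stable under substitution. None of these numbers depends on the names of bound variables.

\begin{lemma}\label{hsubst}
Let $\theta$ be a substitution. If $e$ is not a variable, then $h(e\theta) = h(e)$. For all $e$ and $z$,
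\[ g_z(e\theta) = \max\bigl\{ \max\bigl(g_y(e), g_z(y\theta)\bigr) : y \in \FV(e),\ z \in \FV(y\theta) \bigr\}. \]
\end{lemma}
\begin{proof}
We prove both claims by induction on $e$. The case of a variable is immediate. Let $e$ be as in \eqref{shape}, with the $x_{ij}$ fresh for $\theta$ and $z$. The only $y$ with $x_{ij} \in \FV(y\theta)$ is $x_{ij}$ itself, so the induction hypothesis gives $g_{x_{ij}}(e_i\theta) = g_{x_{ij}}(e_i)$. Hence $h(e\theta) = h(e)$.

If $z \notin \FV(e\theta)$, both sides of the displayed formula are $-\infty$. Otherwise, by the induction hypothesis, $g_z(e\theta)$ is the maximum of $h(e)$ and all $g_y(e_i)$ and $g_z(y\theta)$ with $y \in \FV(e_i)$ and $z \in \FV(y\theta)$. There is at least one such $y$. Each of them is free in $e$ and satisfies $g_y(e) = \max(h(e), \max_i g_y(e_i))$, and the formula follows.
\end{proof}

The weights have been chosen so that the binders which a template introduces stay lower than the expression at which it is instantiated.

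\begin{lemma}\label{htemplate}
Let $e$ be as in \eqref{shape} and let $\kappa$ be a subtemplate of a template of $c$. Then $g_z(\kappa^e) \le \max(h(e)-1, g_z(e))$ for every $z$. If $\kappa$ begins with a symbol, then $h(\kappa^e) < h(e)$.
\end{lemma}
\begin{proof}
Since $\mu(e) + \|\kappa\| < h(e)$, it suffices to show by induction on $\kappa$ that
\[ g_z(\kappa^e) \le \max\bigl(\mu(e) + \|\kappa\|, g_z(e)\bigr) \quad\text{for all } z, \]
and that $h(\kappa^e) \le \mu(e) + \|\kappa\|$ if $\kappa$ begins with a symbol. For a variable, $g_z(\kappa^e) \le 0$.

If $\kappa$ is $M_i(\vec\kappa)$, apply Lemma~\ref{hsubst} to $e_i[\vec\kappa^{\,e}/\vec x_i]$. A variable $y = x_{ij}$ contributes $g_{x_{ij}}(e_i) \le \mu(e)$ and $g_z(\kappa_j^e)$, to which the induction hypothesis applies. Any other contributing $y$ equals $z$ and is free in $e$, and it contributes $g_z(e_i) \le g_z(e)$.

Finally, let $\kappa$ be $d([\vec y_1]\kappa_1,\ldots,[\vec y_l]\kappa_l)$. A variable $y$ in $\vec y_t$ is not free in $e$, so $g_y(\kappa_t^e) \le \mu(e) + \|\kappa_t\|$ by the induction hypothesis. Adding $w_d$ gives $h(\kappa^e) \le \mu(e) + \|\kappa\|$. The bound on $g_z(\kappa^e)$ follows from this and the induction hypothesis for $z$.
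\end{proof}

\subsection{Codes}

We use a ranked alphabet. For each natural number $r$ it has a letter $(c,r)$ of rank $k$ for every symbol $c$ with $k$ arguments, and \emph{variable letters} $(j,r)$ of rank $0$ for $j = 1,2,\ldots$. It also has a dummy letter $\#$ of rank $0$. A \emph{tree word} is the prefix notation of a ranked tree. No tree word is a proper prefix of another.

An \emph{environment} $\rho$ assigns tree words to variables. The \emph{code} of an expression in $\rho$ is the tree word given by $\code{z}_\rho = \rho(z)$ and, for $e$ as in \eqref{shape}, by
\[ \code{e}_\rho = (c,h(e))\, \code{e_1}_{\rho_1} \cdots \code{e_k}_{\rho_k}. \]
Here $\rho_i$ sends each $x_{ij}$ to the letter $(j,h(e))$ and otherwise agrees with $\rho$. The code does not depend on the names of bound variables. The environment enters only through the words $\rho(z)$ written at the free occurrences of variables $z$.

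\begin{lemma}\label{csubst}
We have $\code{e\theta}_\rho = \code{e}_{\rho'}$, where $\rho'(y) = \code{y\theta}_\rho$.
\end{lemma}
\begin{proof}
By induction on $e$, for all $\rho$. For a variable this is the definition. Otherwise choose the $x_{ij}$ fresh for $\theta$. By Lemma~\ref{hsubst} the two codes have the same first letter and assign the same letters to the $x_{ij}$. By freshness $(\rho_i)' = (\rho')_i$, so the induction hypothesis identifies the codes of the arguments.
\end{proof}

Different expressions can have the same code, because a binder may use the letter of a free variable. The next lemma gives a condition which excludes this.

\begin{lemma}\label{inj}
Suppose that $\rho$ sends the variables $z \in \FV(e) \cup \FV(e')$ to pairwise distinct variable letters $(j_z,r_z)$, and that $g_z(e) < r_z$ and $g_z(e') < r_z$ for all these $z$. If $\code{e}_\rho = \code{e'}_\rho$, then $e \equiv e'$.
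\end{lemma}
\begin{proof}
By induction on $e$. If one of the expressions is a variable, the common code is a variable letter, so the other expression is a variable with that letter, hence the same variable.

Otherwise $e$ and $e'$ have the same head symbol and the same height $H$. Write them with the same fresh bound variables. Since no tree word is a proper prefix of another, $\code{e_i}_{\rho_i} = \code{e'_i}_{\rho_i}$ for all $i$. We verify the hypotheses for $e_i$, $e'_i$ and $\rho_i$. If $z$ is free in $e$ or in $e'$, then $r_z > \max(g_z(e),g_z(e')) \ge H$. So its letter differs from the letters $(j,H)$ of the $x_{ij}$, which also differ from each other. The inequalities for such $z$ are inherited from $e$ and $e'$. Those for $x_{ij}$ hold because $g_{x_{ij}}(e_i) \le \mu(e) < H$, and similarly for $e'$. Hence $e_i \equiv e'_i$ for all $i$.
\end{proof}

We return to the expression $T$. For a variable $z$ of $T$ put $r(z) = h(p(z))$. If $z$ is the variable $x_{ij}$ of its binder, let $\ell(z)$ be the letter $(j,r(z))$. Many variables may receive the same letter, even when they are in scope together. This never affects the equations we have to test.

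\begin{proposition}\label{faithful}
For every node $u$ of $T$, we have $\act(u) \equiv \req(u)$ if and only if $\code{\act(u)}_\ell = \code{\req(u)}_\ell$.
\end{proposition}
\begin{proof}
Only the implication from right to left needs proof, and we check the hypotheses of Lemma~\ref{inj}. If $z$ is free in a node $q$, then $q$ lies on a path from a child of $p(z)$ to an occurrence of $z$. Therefore
\begin{equation}\label{above}
 h(q) \le g_z(q) \le \mu(p(z)) < r(z) \qquad \text{for } z \in \FV(q).
\end{equation}

\emph{The inequalities.} Each of $\act(u)$ and $\req(u)$ has the form $\tau^v$ for some node $v$ and some template $\tau$ of its symbol. Let $z \in \FV(\tau^v)$. By Lemma~\ref{htemplate}, $g_z(\tau^v) \le \max(h(v)-1,g_z(v))$. If $z$ is free in $v$, this is less than $r(z)$ by \eqref{above}. Otherwise $v$ is the binder of $z$, so $g_z(v) = -\infty$ and $r(z) = h(v)$, with the same conclusion.

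\emph{Distinctness.} Let $Z = \FV(\act(u)) \cup \FV(\req(u))$. By condition (a), all variables in $Z$ are in scope at $u$. We claim that for $z \in Z$,
\begin{equation}\label{visible}
 h(q) < r(z) \quad \text{for every node $q$ strictly between $p(z)$ and $u$.}
\end{equation}
If $z \in \FV(\req(u))$, then either the parent of $u$ binds $z$, and there is no such $q$, or $z$ is free in the parent of $u$ and hence in every such $q$, so that \eqref{above} applies. If $z \in \FV(\act(u))$ and $u$ is not a variable, then $z$ is free in $u$, and \eqref{above} applies again.

The remaining case is that $u$ is an occurrence of a variable $y$ and $z \in \FV(\decl(y))$. Then $z$ is either bound by $p(y)$ or free in $p(y)$, and in both cases $r(y) \le r(z)$. If $q$ lies strictly below $p(y)$, then $y$ is free in $q$, so $h(q) < r(y) \le r(z)$. If not, then $z$ is free in $q$. This proves \eqref{visible}.

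Now take distinct $z,z' \in Z$. If they have the same binder, they belong to the same argument of it, namely the one containing $u$. So their letters differ in the first component. Otherwise one binder lies strictly between the other and $u$, and by \eqref{visible} the letters differ in the second component.
\end{proof}

\subsection{Computing heights}

Our machine is a deterministic word RAM with words of $\Theta(\log n)$ bits, where $n$ is the size of the input, and with the usual arithmetic and bitwise operations at unit cost. We need the following result.

\begin{theorem}[Gabow and Tarjan \cite{gt}]\label{union}
Let a rooted tree with $N$ nodes be given in advance, and let each node initially form a block by itself. Let $\mathrm{find}(v)$ return the top node of the block of $v$, and let $\mathrm{link}(v)$ unite the block of $v$ with that of its parent. Any sequence of $s$ such operations can be executed online on a word RAM in time $\OO(N+s)$.
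\end{theorem}

Write $|T|$ for the number of nodes of $T$. If $z$ is bound by $v$ in the child $v_i$, put $\gamma(z) = g_z(v_i)$.

\begin{lemma}\label{compute}
Given $T$, with a list of the occurrences of each variable, all $h(v)$ and all $\gamma(z)$ can be computed in time $\OO(|T|)$.
\end{lemma}
\begin{proof}
We process the nodes in postorder and use Theorem~\ref{union}. Blocks are connected sets of nodes. We maintain two invariants: unprocessed nodes are singleton blocks, and in every other block the top has maximal height. Processing an occurrence of a variable just means giving it height $0$.

Let $v$ be any other node and let $z$ be bound by $v$ in $v_i$. Let $R_z$ be the set of blocks which meet a path from $v_i$ to an occurrence of $z$. Since $\{v\}$ is a block, a block meeting such a path lies within the subtree of $v_i$, and so its top is on that path. By the second invariant, $\gamma(z)$ is the maximal height of the top of a block in $R_z$.

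To enumerate $R_z$, start from each occurrence $u$ of $z$ with $t := \mathrm{find}(u)$. Then repeat $t := \mathrm{find}(\mathrm{parent}(t))$, marking the tops visited with $z$, and stop as soon as $t$ is $v$ or was already marked with $z$. The number of operations is proportional to $|R_z|$ plus the number of occurrences of $z$.

Having done this for all variables of $v$, we know $h(v)$. We then apply $\mathrm{link}$ once to the top of each block in $\bigcup_z R_z$. The parent of such a top is $v$ or lies in another of these blocks, so they all merge into one block with top $v$. As $h(v) > \gamma(z)$ for all these $z$, the invariants are preserved.

Fewer than $|T|$ links are made altogether, and a node binds boundedly many variables. So $\sum_z |R_z| = \OO(|T|)$, and the total number of operations is $\OO(|T|)$.
\end{proof}

\section{Words can be compared without expanding them}

The codes in Proposition~\ref{faithful} are too long to write out, so we will describe them by pointers into a single word. Throughout this section $W$ is a concatenation of tree words. We write $\last(q)$ for the last position of the tree word beginning at position $q$. One pass with a stack computes all of these numbers.

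\begin{theorem}[\cite{ksb,kasai,bf}]\label{lce}
A word $W$ whose letters are natural numbers of size $\OO(|W|)$ can be preprocessed deterministically in time $\OO(|W|)$, so that any two of its factors, given by their endpoints, can be tested for equality in constant time.
\end{theorem}

This is the standard combination of a suffix array \cite{ksb}, its table of longest common prefixes \cite{kasai}, and range minimum queries on that table \cite{bf}. We assume that $W$ has been preprocessed in this way.

\begin{definition}
A \emph{window} $F$ consists of a position $q$ of $W$ and an increasing list of positions in $[q,\last(q)]$, called \emph{holes}. Each hole carries a letter of rank $0$ and is marked with an \emph{unknown}. The \emph{size} $|F|$ is one more than the number of holes. If every unknown $X$ has a tree word $\val(X)$ as its value, then $\val(F)$ is the tree word obtained from $W[q \ldots \last(q)]$ by replacing each hole with the value of its unknown.

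A \emph{program} is a list $X_1 := F_1, \ldots, X_K := F_K$ in which the window $F_k$ mentions only $X_1,\ldots,X_{k-1}$. It determines values by $\val(X_k) = \val(F_k)$. Its size is $\sum_k |F_k|$.
\end{definition}

The first step is to remove the common part of two windows. We do this by jumping over equal factors, as is familiar from approximate string matching \cite{lv}.

\begin{lemma}\label{split}
Given windows $F$ and $G$, one can in time $\OO(|F|+|G|)$ either determine that $\val(F) \ne \val(G)$, or produce a list of equations $X = H$ between an unknown and a window such that:
\begin{enumerate}
\item[(i)] $\val(F) = \val(G)$ if and only if $\val(X) = \val(H)$ for all equations in the list;
\item[(ii)] the list mentions only unknowns occurring in $F$ or $G$;
\item[(iii)] the sum of the sizes $|H|$ is at most $|F|+|G|$.
\end{enumerate}
The procedure does not use the values of the unknowns.
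\end{lemma}
\begin{proof}
Read the windows from left to right with one cursor each, regarding holes as letters of rank $0$. There are two kinds of step.

If neither cursor is at a hole, let $l \ge 1$ be the greatest number of letters both can read without reading a hole or leaving their window. Compare these two factors of length $l$. If they differ, report inequality. Otherwise advance both cursors by $l$.

If one cursor is at a hole marked $X$ and the other is at position $q$, let $H$ be the restriction of the other window to $[q,\last(q)]$. (If both are at holes, choose either; then $H$ is a single hole.) Output $X = H$, advance the first cursor by one, and move the second past $\last(q)$. The holes of $H$ are the next entries of a sorted list, so this takes time $\OO(|H|)$.

Both steps preserve the following invariant: the two unread parts are concatenations of equally many trees, and $\val(F) = \val(G)$ holds exactly when the equations output so far hold and the unread parts have the same value. For the first kind of step this is because equal factors are removed. For the second it is because one tree is removed on each side and no tree word is a proper prefix of another. So a report of inequality is correct, and otherwise the cursors finish together and (i) holds. Property (ii) is clear.

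An equation $X = H$ uses up exactly $|H|$ holes, namely those of $H$ and the one marked $X$. This gives (iii). A successful step of the first kind is followed by a step of the second kind or by termination, which gives the time bound.
\end{proof}

One cannot simply unfold $X$ in each of the resulting equations, since this would cost the size of its definition once for every occurrence. We borrow the remedy from linear unification \cite{pw,mm}: treat an outermost unknown first, and all equations for it together.

\begin{proposition}\label{compare}
Let $K$ be a constant. Given a program of size $s$ with at most $K$ unknowns, one can decide in time $\OO(s)$ whether two given unknowns have the same value.
\end{proposition}
\begin{proof}
We may assume there are exactly $K$ unknowns. The length of $\val(F)$ can be computed from the lengths of the values of its unknowns in time $\OO(|F|)$. All lengths that arise are at most $|W|^{K+1}$, so they fit in a constant number of words. Compute the lengths of all $\val(X_k)$ and renumber the unknowns in order of non-decreasing length, keeping the old order in case of ties. An unknown occurring in $F_k$ came before $X_k$ and is no longer than $X_k$, so the result is still a program.

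We maintain a list of equations $X = H$ whose conjunction is equivalent to the equality in question. Initially it consists of that equality, with one unknown written as a window that is a single hole. We perform rounds $k = K,\ldots,1$. At the start of round $k$ the list mentions only $X_1,\ldots,X_k$.

In round $k$, first compare the lengths of the two sides of every equation, and reject if they differ anywhere. Suppose now that $X_k$ occurs in the right-hand side of an equation $X_l = H$. Since $|\val(H)| = |\val(X_l)| \le |\val(X_k)|$, the window $H$ consists of that hole alone. Delete the equation if $l = k$, and otherwise exchange its two unknowns. After this, $X_k$ occurs only as a left-hand side, say in $X_k = H_1,\ldots,X_k = H_t$. If $t>0$, these equations are equivalent to
\[ F_k = H_1, \quad H_1 = H_2, \quad \ldots, \quad H_{t-1} = H_t, \]
in which only $X_1,\ldots,X_{k-1}$ occur. Apply Lemma~\ref{split} to each of them. Reject if it reports an inequality, and otherwise replace the equations for $X_k$ by the output. After the last round the list is empty, and we accept.

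Let $L$ be the total size of the right-hand sides at the start of round $k$. Each $H_i$ is used at most twice, so the round takes time $\OO(L + |F_k|)$ and leaves a list of total size at most $2L + |F_k|$. As there are $K$ rounds, the total time is $\OO(s)$.
\end{proof}

\section{Linear type checking}

We are ready to prove the first main result. A judgement is given as the list of its expressions in prefix notation, with De Bruijn indices for variables. A \emph{token} is a symbol, an index or a separator, and occupies one machine word. Nothing is assumed about the correctness of $\Gamma$ or $\sigma$.

\begin{theorem}\label{main}
Fix an objective type theory in the sense of Definition~\ref{theory}. There is a deterministic word RAM algorithm which decides in worst-case time $\OO(n)$ whether a judgement $\Gamma \vdash a \in \sigma$ with $n$ tokens is derivable.
\end{theorem}

\begin{proof}
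By Lemmas~\ref{closed} and~\ref{local} and Proposition~\ref{faithful}, we have to test whether $\code{\act(u)}_\ell = \code{\req(u)}_\ell$ for all nodes $u$ of $T$. We proceed in four steps.

\emph{Naming the input.} Parse the input and form $T$, which has $\OO(n)$ nodes. Traverse $T$ in preorder, keeping the variables in scope in an array used as a stack, so that each index is resolved in constant time. Reject if the input is malformed, if an index is out of range, or if $T$ contains $\Type$. The same traversal lists the occurrences of each variable. It also lists in preorder, for each node $v$ and each $i$, the occurrences of all the variables $\vec x_i$ of $v$. Let $\occ(v)$ be one more than the number of occurrences of variables bound by $v$. Every occurrence has one binder, so
\begin{equation}\label{budget}
 \sum_v \occ(v) \le 2|T|.
\end{equation}
Compute $h$ and $\gamma$ by Lemma~\ref{compute}. Begin the word $W$ by listing the nodes of $T$ in preorder, writing $(c,h(v))$ for a node $v$ with symbol $c$ and $\ell(z)$ for an occurrence of $z$. The letters which the definition of codes assigns to bound variables are those given by $\ell$. Hence the tree word beginning at the position of any node $q$ is $\code{q}_\ell$.

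\emph{Naming the binders in templates.} Let $v$ be a node with symbol $c$, and let $\tau$ be a template of $c$. Let $Y$ be the set of variables bound inside $\tau$, chosen distinct and not occurring in $T$. Working upwards through $\tau$, we compute $g_y(\kappa^v)$ for all subtemplates $\kappa$ and all $y \in Y$, and also $h(\kappa^v)$ when $\kappa$ begins with a symbol. For variables and symbols we use Definition~\ref{height}. For $\kappa = M_i(\vec\kappa)$, Lemma~\ref{hsubst} gives
\[ g_y(\kappa^v) = \max\bigl\{ \max\bigl(\gamma(x_{ij}), g_y(\kappa_j^v)\bigr) : \gamma(x_{ij}) \ne -\infty,\ g_y(\kappa_j^v) \ne -\infty \bigr\}, \]
because $y$ does not occur in $v_i$. All this takes constant time. Extend $\ell$ to an environment $\rho$ by putting $\rho(y) = (j,h(\kappa^v))$ when $y$ is the $j$th variable bound in an argument of the subtemplate $\kappa$.

\emph{Describing the instances.} For the same $v$ and $\tau$ we build a program with one unknown $X_\kappa$ for each occurrence of a subtemplate $\kappa$, such that $\val(X_\kappa) = \code{\kappa^v}_\rho$.
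\begin{itemize}
\item If $\kappa$ is a variable $y$, append the letter $\rho(y)$ to $W$. Define $X_\kappa$ by the window without holes at that position.
\item If $\kappa$ is $d([\vec y_1]\kappa_1,\ldots,[\vec y_l]\kappa_l)$, append to $W$ the letter $(d,h(\kappa^v))$ followed by $l$ dummy letters. Define $X_\kappa$ by the window on this tree word whose holes are the dummies, marked $X_{\kappa_1},\ldots,X_{\kappa_l}$. The value is correct because $\rho$ already gives the variables $\vec y_t$ the letters prescribed by the definition of codes.
\item If $\kappa$ is $M_i(\vec\kappa)$, define $X_\kappa$ by the window at the position of the child $v_i$ whose holes are the occurrences of the variables $\vec x_i$, those of $x_{ij}$ being marked $X_{\kappa_j}$. Its value is $\code{v_i}_\ell$ with $\code{\kappa_j^v}_\rho$ written at each occurrence of $x_{ij}$. By Lemma~\ref{csubst} this is $\code{v_i[\vec\kappa^{\,v}/\vec x_i]}_\rho$, as required.
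\end{itemize}
No variable in $Y$ is free in $\tau^v$, so $\val(X_\tau) = \code{\tau^v}_\ell$. The program has boundedly many unknowns, is built in time $\OO(\occ(v))$, has size $\OO(\occ(v))$, and adds $\OO(1)$ letters to $W$.

We do this for all $v$ and $\tau$. By \eqref{budget}, the programs have total size $\OO(n)$, and $|W| = \Theta(|T|)$. Heights of nodes of $T$ are at most $|T| \max_c w_c$, and by Lemma~\ref{htemplate} the same bound holds for the heights in the appended letters. The first components of the letters range over a fixed finite set. So the letters can be numbered by integers of size $\OO(|W|)$, and we preprocess $W$ as in Section 4.

\emph{Testing the equations.} To compare the codes of two instances, join their programs, keeping the unknowns apart, and apply Proposition~\ref{compare}. For each node $u$ that is not a variable, we compare $\act(u)$ with $\req(u)$ in this way.

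For variables we proceed differently, because a large program for $\decl(z)$ must not be used once for every occurrence of $z$. If $z$ has occurrences $u_1,\ldots,u_t$ with $t \ge 1$, we test the equivalent chain of equations
\[ \code{\decl(z)}_\ell = \code{\req(u_1)}_\ell, \qquad \code{\req(u_i)}_\ell = \code{\req(u_{i+1})}_\ell \quad (1 \le i < t). \]
We accept if and only if all tests succeed. Each program takes part in at most two tests, and each test takes time linear in the sizes of its two programs. Hence the tests take time $\OO(n)$ in total.
\end{proof}

\section{Type checking has constant depth}

The equations in Lemma~\ref{local} do not depend on one another, so they can also be tested in parallel. In this section judgements are strings over a finite alphabet, each De Bruijn index being written as a marker followed by its binary digits.

Recall that $\TC$ is the class of problems decided by circuits of constant depth and polynomial size with Boolean and majority gates of unbounded fan-in. We always mean its DLOGTIME-uniform version. By \cite{bis}, this is the class of properties of strings definable in first-order logic with order, the BIT predicate and counting quantifiers. The corresponding class of functions is closed under composition and contains iterated addition, and $\TC$ is contained in deterministic logarithmic space (see \cite{vollmer}). A \emph{constant-depth reduction} to a problem is a uniform family of Boolean circuits of constant depth and polynomial size with oracle gates for that problem.

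\begin{lemma}\label{upper}
Derivability of $\Gamma \vdash a \in \sigma$ is in $\TC$.
\end{lemma}
\begin{proof}
We describe a constant number of stages, each of them in $\TC$.

\emph{Parsing.} Tokens are numbered by counting. Let the rank of a symbol be its number of arguments, and that of an index $0$. The expression beginning at token $q$ ends at the first $q' \ge q$ for which the sum of $\mathrm{rank}-1$ over the tokens $q,\ldots,q'$ is $-1$. This defines well-formedness and the ancestor relation. The parent of a node is its last proper ancestor, and children are numbered by counting. So the relation ``$u$ lies in the $i$th argument of $v$'' is definable. We obtain $T$ by inserting symbols and copying $\sigma$ and $a$; no index changes. Reject if the input is malformed or $T$ contains $\Type$.

\emph{Naming.} Name the variable $x_{ij}$ of a node $v$ by the triple $(v,i,j)$. The triples in scope at $u$ form a definable set, ordered by $v$ and then by $j$. An index $t$ at $u$ refers to the member of this set with exactly $t$ later members. Reject if there is none, and otherwise write the names at all binders and occurrences.

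\emph{Instances.} For all nodes $v$ and all templates $\tau$ of their symbols, in parallel, write out $\tau^v$ by recursion on $\tau$, using reserved names for the variables bound in $\tau$. The recursion has constant depth. A symbol calls for a concatenation. The case $M_i(\vec\kappa)$ calls for replacing each occurrence of $x_{ij}$ in $v_i$ by the string already computed for $\kappa_j^v$. This causes no capture: a free variable of $\kappa_j^v$ has a reserved name or is bound at or above $v$, so it is not bound within $v_i$. In both cases the output has polynomial length, and the position of each piece is a sum of the lengths of earlier pieces.

\emph{Comparing.} Two expressions with names are equal up to renaming exactly when they agree after all names are erased and, at each variable position, either both variables are free and have the same name, or both are bound, by the same position and in the same place $(i,j)$. Here an occurrence is bound by the nearest enclosing binder of its name. By the parsing argument this condition is definable. We test it for $\act(u)$ and $\req(u)$, for all $u$, which is correct by Lemmas~\ref{closed} and~\ref{local}.
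\end{proof}

\begin{lemma}\label{lower}
Suppose the theory has a base type $\iota$. For $\beta \in \{0,1\}^m$ and $0 \le k \le m$ there is a well-scoped judgement $J(\beta,k)$ with $\Theta(m)$ tokens which is derivable exactly when $\beta$ contains $k$ ones. Its length does not depend on $\beta$, and each of its tokens depends on at most one bit of $\beta$.
\end{lemma}
\begin{proof}
Write $A \to B$ for a $\Pi$-type whose variable is unnamed. Let $\Gamma$ declare $m$ variables of type $\iota$, then a variable $f \in \iota \to \iota$, and then $m$ more variables of type $\iota$. In prefix notation, put
\[ G_1[C] = \Pi\ \iota\ \Pi\ C\ \Pi\ \iota\ \iota, \qquad G_0[C] = \Pi\ \Pi\ \Pi\ C\ \iota\ \iota\ \iota, \]
where the string $C$ is inserted without adjusting its indices. These are $\iota \to (C \to (\iota \to \iota))$ and $((C \to \iota) \to \iota) \to \iota$. The first puts $C$ in the scope of one new variable, of type $\iota$, and the second in the scope of none. Each is a type exactly when $C$ is a type in the corresponding context.

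Let $C$ be $z =_{\iota \to \iota} z$, where $z$ is the De Bruijn index $m+k$, counting from $0$. Let $J(\beta,k)$ be
\[ \Gamma,\ y \in G_{\beta_1}[\cdots G_{\beta_m}[C]\cdots],\ y' \in \iota \ \vdash\ y' \in \iota. \]
If $\beta$ has $s$ ones, then $2m+1+s$ variables are in scope at $C$, so $z$ is in range. The only one of type $\iota \to \iota$ is $f$, whose index is $m+s$. So the judgement is derivable exactly when $k = s$. The last claim holds because $G_0$ and $G_1$ both put three tokens on either side of $C$.
\end{proof}

\begin{theorem}\label{tc}
For every objective type theory in the sense of Definition~\ref{theory}, derivability of $\Gamma \vdash a \in \sigma$ is in uniform $\TC$, and hence decidable in logarithmic space. If the theory has a base type, then this problem is complete for $\TC$ under constant-depth reductions, and every deterministic algorithm for it reads $\Omega(n)$ tokens on some input of at most $n$ tokens.
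\end{theorem}
\begin{proof}
Membership is Lemma~\ref{upper}. By Lemma~\ref{lower}, a majority gate with input $\beta$ can be replaced by the disjunction, over $m/2 < k \le m$, of the derivability of $J(\beta,k)$. The strings $J(\beta,k)$ consist of blocks of fixed length in a regular arrangement, together with the numeral $m+k$, so they are produced by uniform Boolean circuits of constant depth. This gives completeness.

Finally, $J(0^m,0)$ is derivable, and ceases to be so when any one bit of $0^m$ is changed. Different bits affect disjoint sets of tokens. A correct algorithm must therefore read at least $m$ tokens of this input.
\end{proof}

\section{Directions for future research}

For a fixed objective type theory, checking a proof on a word RAM costs only a constant factor more than reading it. Three features of this statement suggest further work.

The first is that size is measured on fully annotated trees. An implementation would share repeated annotations or omit some of them. Our accounting rests on \eqref{budget}, which can fail when one abstraction is shared among many nodes. We do not know whether type checking is linear in the size of a shared representation.

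The second is that the theory is fixed and finite. The constant in Proposition~\ref{compare} is exponential in the size of the templates. It would be useful to have good bounds when the rules are part of the input, as they are when users declare their own inductive types, and for infinite families of rules such as a hierarchy of universes.

The third is the machine model. Theorems~\ref{union} and~\ref{lce} both use random access and arithmetic on words. We leave open whether linear time can be achieved on a pointer machine.

\begin{thebibliography}{99}

\bibitem{bis} D. A. M. Barrington, N. Immerman and H. Straubing. On uniformity within $\mathrm{NC}^1$. \emph{J. Comput. System Sci.} 41(3):274--306, 1990.

\bibitem{bf} M. A. Bender and M. Farach-Colton. The LCA problem revisited. In \emph{LATIN 2000}, LNCS 1776, pages 88--94.

\bibitem{bb} B. van den Berg and M. den Besten. Quadratic type checking for objective type theory. arXiv:2102.00905, 2021.

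\bibitem{bog} L. Blaauwbroek, M. Ol\v{s}\'ak and H. Geuvers. Hashing modulo context-sensitive $\alpha$-equivalence. In \emph{PLDI 2024}. arXiv:2401.02948.

\bibitem{cas} A. Condoluci, B. Accattoli and C. Sacerdoti Coen. Sharing equality is linear. In \emph{PPDP 2019}. arXiv:1907.06101.

\bibitem{gt} H. N. Gabow and R. E. Tarjan. A linear-time algorithm for a special case of disjoint set union. \emph{J. Comput. System Sci.} 30(2):209--221, 1985.

\bibitem{gw} H. Geuvers and F. Wiedijk. A logical framework with explicit conversions. \emph{Electron. Notes Theor. Comput. Sci.} 199:33--47, 2008.

\bibitem{hb} P. G. Haselwarter and A. Bauer. Finitary type theories with and without contexts. \emph{J. Automat. Reason.} 67, 2023. arXiv:2112.00539.

\bibitem{ksb} J. K\"arkk\"ainen, P. Sanders and S. Burkhardt. Linear work suffix array construction. \emph{J. ACM} 53(6):918--936, 2006.

\bibitem{kasai} T. Kasai, G. Lee, H. Arimura, S. Arikawa and K. Park. Linear-time longest-common-prefix computation in suffix arrays and its applications. In \emph{CPM 2001}, LNCS 2089, pages 181--192.

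\bibitem{lv} G. M. Landau and U. Vishkin. Fast string matching with $k$ differences. \emph{J. Comput. System Sci.} 37(1):63--78, 1988.

\bibitem{mm} A. Martelli and U. Montanari. An efficient unification algorithm. \emph{ACM Trans. Program. Lang. Syst.} 4(2):258--282, 1982.

\bibitem{maziarz} K. Maziarz, T. Ellis, A. Lawrence, A. Fitzgibbon and S. Peyton Jones. Hashing modulo alpha-equivalence. In \emph{PLDI 2021}. arXiv:2105.02856.

\bibitem{pw} M. S. Paterson and M. N. Wegman. Linear unification. \emph{J. Comput. System Sci.} 16(2):158--167, 1978.

\bibitem{psr} R. Pollack, M. Sato and W. Ricciotti. A canonical locally named representation of binding. \emph{J. Automat. Reason.} 49(2):185--207, 2012.

\bibitem{sp} M. Sato and R. Pollack. External and internal syntax of the $\lambda$-calculus. \emph{J. Symbolic Comput.} 45:598--616, 2010.

\bibitem{spadetto} M. Spadetto. A 2-categorical approach to the semantics of dependent type theory with computation axioms. arXiv:2507.07208, 2025.

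\bibitem{statman} R. Statman. The typed $\lambda$-calculus is not elementary recursive. \emph{Theoret. Comput. Sci.} 9(1):73--81, 1979.

\bibitem{vollmer} H. Vollmer. \emph{Introduction to Circuit Complexity}. Springer, 1999.

\end{thebibliography}

\appendix

\section{Examples of rules}

Each row below gives a symbol, its arguments in order, and its template $S$. We use letters such as $A$, $B$, $a$ in place of $M_1, M_2, \ldots$. An entry
\[ (x_{i1} \in D_{i1}, \ldots, x_{ib_i} \in D_{ib_i})\ M_i \in E_i \]
specifies the templates for the $i$th argument. Where a symbol expects an abstraction, $B$ abbreviates $[x]B(x)$, and similarly for the other letters. We write $a =_A b$ for $\mathrm{Id}(A,a,b)$. The first two tables are the rules of \cite{bb} with all premises displayed. The last two are optional extensions.

\paragraph{$\Pi$-types.} The arguments are $A \in \Type$; $(x \in A)\ B \in \Type$; $(x \in A)\ t \in B(x)$; $f \in \Pi(A,B)$; and $a \in A$.
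\[
\begin{array}{l|l|l}
\text{symbol} & \text{arguments} & S \\ \hline
\Pi & A,B & \Type \\
\lambda & A,B,t & \Pi(A,B) \\
\mathbf{app} & A,B,f,a & B(a) \\
\mathbf{betaconv} & A,B,a,t & \mathbf{app}(A,B,\lambda(A,B,t),a) =_{B(a)} t(a)
\end{array}
\]

\paragraph{Identity types.} The arguments are $A \in \Type$; $a \in A$; $b \in A$; $p \in a =_A b$; $(x \in A, y \in A, u \in x =_A y)\ P \in \Type$; and $(x \in A)\ d \in P(x,x,\mathbf{refl}(A,x))$.
\[
\begin{array}{l|l|l}
\text{symbol} & \text{arguments} & S \\ \hline
\mathrm{Id} & A,a,b & \Type \\
\mathbf{refl} & A,a & a =_A a \\
\mathbf{idrec} & A,P,a,b,p,d & P(a,b,p) \\
\mathbf{idconv} & A,P,a,d & \mathbf{idrec}(A,P,a,a,\mathbf{refl}(A,a),d) =_{P(a,a,\mathbf{refl}(A,a))} d(a)
\end{array}
\]

\paragraph{$\Sigma$-types.} The arguments are $A$, $B$ and $a$ as for $\Pi$-types; $b \in B(a)$; $p \in \Sigma(A,B)$; $(z \in \Sigma(A,B))\ P \in \Type$; and $(x \in A, y \in B(x))\ d \in P(\mathbf{pair}(A,B,x,y))$.
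\[
\begin{array}{l|l|l}
\text{symbol} & \text{arguments} & S \\ \hline
\Sigma & A,B & \Type \\
\mathbf{pair} & A,B,a,b & \Sigma(A,B) \\
\mathbf{sigrec} & A,B,P,d,p & P(p) \\
\mathbf{sigconv} & A,B,P,d,a,b & \mathbf{sigrec}(A,B,P,d,\mathbf{pair}(A,B,a,b)) =_{P(\mathbf{pair}(A,B,a,b))} d(a,b)
\end{array}
\]

\paragraph{Natural numbers.} The arguments are $t \in \N$; $(x \in \N)\ P \in \Type$; $a \in P(\mathbf{0})$; and $(x \in \N, y \in P(x))\ d \in P(\mathbf{succ}(x))$.
\[
\begin{array}{l|l|l}
\text{symbol} & \text{arguments} & S \\ \hline
\N & & \Type \\
\mathbf{0} & & \N \\
\mathbf{succ} & t & \N \\
\mathbf{natrec} & P,a,d,t & P(t) \\
\mathbf{zeroconv} & P,a,d & \mathbf{natrec}(P,a,d,\mathbf{0}) =_{P(\mathbf{0})} a \\
\mathbf{succconv} & P,a,d,t & \mathbf{natrec}(P,a,d,\mathbf{succ}(t)) =_{P(\mathbf{succ}(t))} d(t,\mathbf{natrec}(P,a,d,t))
\end{array}
\]

\end{document}
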